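# Direct computation of weights in smoothed deep networks with many outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the weights of a deep network be computed from data one layer at a time, without gradient descent? We prove that they can in the sense of smoothed analysis. Take any ReLU network of fixed depth and width $n$, with $\Omega(n)$ outputs, mean-centered layers, bounded biases and weight matrices of bounded spectral norm. Add to each weight an independent Gaussian of standard deviation $\rho/\sqrt n$, where $\rho>0$ is an arbitrarily small constant. From Gaussian inputs and noisy outputs of the perturbed network, we recover all of its weights, up to permutation and scaling of neurons. The algorithm succeeds with probability $0.99$ and reaches any accuracy $\varepsilon\ge \exp(-n^{1/20})$ in time polynomial in $n$ and $1/\varepsilon$. The degree of the polynomial depends on the depth, the norm bounds and $\rho$. Layers are solved from the lowest to the highest, using principal components of label-weighted moments.

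---

Dehmamy, Rohani and Katsaggelos [1] asked whether the layers of a deep network can be derived from the data instead of being trained. They argued heuristically that layers can be solved in order, starting at the input, by a class-based principal component analysis (PCA), and they tested this on one and two layers. A precise version of their question assumes that a network generated the labels and asks for its weights.

For one hidden layer, moment methods succeed under non-degeneracy conditions [2–4], some of them using as many outputs as hidden neurons [3, 4]. They also succeed after a random perturbation of arbitrary weights [5]. Much less is known for deeper networks. The filtered PCA of Chen, Klivans and Meka [6] takes time exponential in the number of neurons. Recent layerwise spectral methods [7, 8] have been analyzed on specially structured hierarchical targets. Statistical physics predicts that the layers of a random network are recovered from shallow to deep [9], but gives no efficient algorithm for doing so.

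There are also barriers. Under cryptographic assumptions, two hidden layers are already hard to learn from Gaussian inputs [10, 11]. Daniely, Srebro and Vardi showed that hardness survives a sufficiently small inverse-polynomial perturbation of the weights [12]. At the other extreme, they showed that fully random networks of fixed depth can be predicted to error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$, for any input distribution on the sphere [13].

This paper treats the networks in between. Their weights are chosen by an adversary, and only a small constant multiple of the usual random initialization is added. For Gaussian inputs and a wide output layer, we compute every weight in time polynomial in both $n$ and $1/\varepsilon$. We know of no earlier polynomial-time guarantee from random examples for smoothed ReLU networks of growing width with more than one hidden layer. Our algorithm follows the plan of [1], but it is more elaborate than the network proposed there, and we make no claim about gradient descent.

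## A word on kinks and perturbations

Suppose the lower layers are known. Each neuron of the next layer creates a kink in the output along a hyperplane of the known features. Algorithms that may choose their inputs locate such kinks directly [14, 15]. With random inputs we have only averages, and the features are far from Gaussian.

We find the kinks in three phases.

1. The **search phase** shows that a kink forces its normal vector to lie near the top principal components of a computable matrix. This gives a polynomial list of rough candidates.
2. The **refinement phase** improves them, using class density matrices restricted to thin slabs.
3. The **screening phase** removes the false candidates.

The perturbation ensures that the rest of the network, however it was designed, cannot hide or imitate a kink.

Several ingredients are borrowed. Contracting a tensor with a lucky Gaussian vector comes from tensor decomposition [16]. Bounding Appell polynomials by the Poincaré inequality follows Liu and Li [17]. Filtering a covariance matrix follows [6]. The near-orthogonality of a random ridge function to any fixed function is familiar from lower bounds [18].

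## Setup and notation

### The network

Fix $L\ge1$, $K\ge1$ and $\rho>0$. The input and the $L$ hidden layers have dimension $n$. The output has dimension $n_{\rm out}\in[n/K,n]$. An adversary chooses matrices $\bar W_l$ and vectors $\beta_l$ with $\|\bar W_l\|\le K$ and $\|\beta_l\|_\infty\le K$. The weights are
$$W_l=\bar W_l+\frac{\rho}{\sqrt n}G_l,\qquad l=1,\dots,L+1,$$
where the $G_l$ have independent standard normal entries.

With $x\sim N(0,I_n)$ and $\sigma(t)=\max(t,0)$, put
$$h^0=x,\qquad u^l=h^l-m_l,\qquad z^l=W_lu^{l-1}+\beta_l,\qquad h^l=\sigma(z^l),\qquad F=z^{L+1}.$$
Here $m_l$ is the mean of $h^l$ over both the input and the perturbation. It is a deterministic vector, so this is an ordinary ReLU network with biases $b_l=\beta_l-W_lm_{l-1}$.

### Labels

The learner knows $n,L,K,\rho$ and receives independent pairs $(x,y)$ with
$$\mathbb E[y\mid x]=F(x),\qquad \mathbb E\big[|y-F(x)|^2\mid x\big]\le n^K(1+|x|^2).$$
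The noise is otherwise arbitrary. For example, if $K\ge3$, each example may reveal just one randomly chosen output coordinate, scaled by $n_{\rm out}$. The output coordinates play the role of the classes in [1].

**Theorem 1.** *For all $L,K,\rho$ there are constants $C,n_0$ and a randomized algorithm with the following property. Let $n\ge n_0$ and $\exp(-n^{1/20})\le\varepsilon<1$, and let the network and labels be as above. The algorithm uses at most $(n/\varepsilon)^C$ examples and arithmetic operations. With probability at least $0.99$ over the perturbation, the examples and its own randomness, it returns every entry of every $W_l$ and $b_l$ to within $\varepsilon$, up to permutation and positive rescaling of the hidden neurons.*

### Conventions

The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_2$ refer to the example, with the weights fixed. The positive constants $C,c$ may change from line to line. They do not depend on $n$, on $\varepsilon$ or on the scale $\delta$. A probability is *negligible* if it is at most $\exp(-cn^{1/5})$.

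For a hidden neuron with preactivation $z$ we use the following notation.

| Symbol | Meaning |
|---|---|
| $g$ | its row of the perturbation matrix |
| $\Phi(x,t)$ | the output when its activation is replaced by $t$ |
| silenced network | the network with $t=0$ |
| $B(x)$ | $\partial_t\Phi(x,0)$, computed with $\sigma'(t)=1_{t>0}$ |
| $\delta$ | a *scale*: a power of $2$ in $[\exp(-n^{1/10}),1]$ |
| $\chi_\delta(t)$ | $\chi(t/\delta)/\delta$ |
| $\phi$ | $\frac12 1_{[-1,1]}$ |

Note that $F(x)=\Phi(x,\sigma(z))$, and that $\Phi$ and $B$ do not depend on $g$. We write $D_l(x)$ for the diagonal matrix of activation indicators in layer $l$.

### Typical networks

The next five lemmas are proved in SI 1–3.

**Lemma 1.** *With probability at least $0.995$, we have $\|G_l\|\le3\sqrt n$ and $|\mathbb Eu^l|\le C$ for all $l$.*

We work on this event. Every layer is then a $C$-Lipschitz function of $x$. By Gaussian concentration, every preactivation and every $e\cdot u^l$ with $|e|\le1$ has subgaussian norm at most $C$. Also $|B|\le C$.

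The remaining statements hold for all hidden neurons and scales, outside a further event of probability $o(1)$.

**Lemma 2.** *Outside a negligible set of independent inputs $x,x'$, the following holds in the network and in each silenced network. For $0\le l\le L$, we have $cn\le|u^l(x)|^2\le Cn$, and the cosine between $u^l(x)$ and $u^l(x')$ is at most $n^{-1/4}$ in magnitude. Every hidden layer has at least $cn$ active neurons.*

**Lemma 3.** *Fix constants $A,k$, a hidden neuron and a scale. Let $\chi$ be supported in $[-1,1]$, with $|\chi|\le A$ and $\int t^i\chi=0$ for $0\le i<k$. Let $\mathcal H\subset L^2$ be a space of dimension at most $n^A$, and let $Y(x)\in[0,1]$ satisfy $\mathbb EY\ge1/A$. Suppose that $\mathcal H$ and $Y$ do not depend on $g$. If the lower layers satisfy Lemmas 1 and 2, then with probability $1-O(n^{-5})$ over $g$:*

*(a) $|\mathbb E[\chi_\delta(z)Q]|\le C\delta^k\|Q\|_2$ for all $Q\in\mathcal H$;*

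*(b) $\mathbb E[\phi_\delta(z)Y]\ge c$;*

*(c) $\mathbb P(z\ge1)\ge c$ and $\mathbb P(z\le-1)\ge c$.*

We apply Lemma 3 a bounded number of times per neuron and scale, so a union bound covers all its uses. In (a), the individual function $Q$ may depend on $g$.

**Lemma 4.** *For $1\le l\le L$, the covariance matrix of $(h^{l-1},h^l)$ is at least $cI$.*

**Lemma 5.** *For each hidden neuron there is a vector $\xi$ with $|\xi|\le C$ such that $\xi\cdot B(x)\ge c$ outside a negligible set of inputs. Moreover,*
$$R(x)=\sup_{0\le t\le\delta}|\Phi(x,t)-\Phi(x,0)-tB(x)|$$
*satisfies $R\le C\delta$ and $\mathbb ER^2\le C\delta^3$.*

Lemmas 3 and 5 show that the average kink $J=\mathbb E[\phi_\delta(z)B]$ is visible at every scale:
$$c\le|J|\le C.\tag{1}$$

### Input to a layer

A kink determines a preactivation only up to sign and scale. Write $\tilde z$ for a preactivation rescaled to variance one and multiplied by an unknown sign. By Lemma 4 the rescaling factors lie in $[c,C]$.

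When we start on layer $l$, we will know $h^{l-2}$ and the $\tilde z$ of all layers below $l$. Let $U$ be the centered and whitened version of $(h^{l-2},|\tilde z^{l-1}|)$, with absolute values taken entrywise. For $l=1$, let $U=x$. Put $\bar U=(1,U)$.

Since $|t|=2\sigma(t)-t$, Lemma 4 shows that $U$ is $C$-Lipschitz in $x$. Each neuron of layer $l$ has the form
$$z=w\cdot\bar U,\qquad c\le|w|\le C.$$
Until the subsection on time complexity, we treat the known features and all expectations as exact.

## Density matrices near a kink

For a fixed smooth $\psi$ supported in $[-1,1]$, a candidate $v$ and a function $Q$, define
$$M_\psi(v;Q)=\delta^{-2}\,\mathbb E\big[(y-\mathbb Ey)\,\psi''(v\cdot\bar U/\delta)\,Q\big].$$
With $Q=\bar U\bar U^T$, each output coordinate gives a class density matrix in the sense of [1], filtered to a slab. Near a true neuron, the filter removes everything except that neuron's kink.

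**Lemma 6.** *Let $v=w+\Delta$ with $|\Delta|\le\delta^{9/8}$. Let $Q$ be a product of at most two forms $e\cdot\bar U$ with $|e|\le1$. Then*
$$\Big|M_\psi(v;Q)-\mathbb E\Big[\phi_\delta(z)\,B\,\Big(\psi(0)+\psi'(0)\frac{\Delta\cdot\bar U}{\delta}\Big)Q\Big]\Big|\le C\delta^{1/4}.$$

*Proof.* Take the inner product with a unit vector $\theta$, and replace $y$ by $F$. Put $Q_i=(\Delta\cdot\bar U/\delta)^iQ/i!$. Each fixed $L^p$ norm of $Q_i$ is $O(\delta^{i/8})$. By Taylor's theorem we may replace $\psi''(v\cdot\bar U/\delta)Q$ by
$$\sum_{i<18}\psi^{(2+i)}(z/\delta)Q_i,$$
at a cost of $O(\delta^{-2+18/8})=O(\delta^{1/4})$.

Let $\mathcal H$ be spanned by $R^2$ and by the monomials in $U$ of degree at most $40$, each multiplied by $1$, by a coordinate of $\Phi(\cdot,0)$, or by a coordinate of $B$. This space does not depend on $g$. On the slab $|z|\le\delta$,
$$F-\mathbb EF=F_0+\sigma(z)B+\text{remainder},\qquad F_0=\Phi(\cdot,0)-\mathbb EF,$$
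and the remainder has norm at most $R$. We treat the three terms in turn.

Since $|F-\Phi(\cdot,0)|\le C|z|$, the function $\theta\cdot F_0$ has bounded moments. Each $\psi^{(2+i)}$ has two vanishing moments. By Lemma 3(a), the $F_0$ term contributes $O(\delta^{-1}\delta^2)$.

Next, $\delta^{-2}\sigma(z)\psi^{(2+i)}(z/\delta)=\chi_\delta(z)$ for $\chi=\sigma\psi^{(2+i)}$, and $\int\chi=\psi^{(i)}(0)$. So $\chi-\psi^{(i)}(0)\phi$ has integral zero. By Lemma 3(a), the $i$th term equals
$$\psi^{(i)}(0)\,\mathbb E[\phi_\delta(z)(\theta\cdot B)Q_i]+O(\delta).$$
For $i\ge2$ this is $O(\delta^{1/4})$, again by Lemma 3(a). The terms $i=0,1$ are those in the statement.

Finally, Lemmas 3 and 5 give $\mathbb E[\phi_\delta(z)R^2]\le C\|R^2\|_2\le C\delta^{5/2}$. The remainder therefore contributes at most
$$C\delta^{-1}\,\mathbb E[\phi_\delta(z)R^2]^{1/2}\,\mathbb E[\phi_\delta(z)Q_i^2]^{1/2}\le C\delta^{1/4}.\qquad\square$$

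## Search phase and principal components

### Size of the cumulants

Let $X=(U,F-\mathbb EF)$, and let $\kappa_r$ be its $r$th cumulant tensor. A *flattening* of $\kappa_r$ is a matrix obtained by splitting its indices into two nonempty groups.

**Lemma 7.** *Every flattening of $\kappa_r$ has operator norm at most $C_r$.*

*Proof.* Define the Appell tensors $A_k$ by
$$\frac{e^{t\cdot X}}{\mathbb Ee^{t\cdot X}}=\sum_k\frac{\langle A_k(X),t^{\otimes k}\rangle}{k!}.$$
For a symmetric tensor $T$ and $k\ge1$, the polynomial $\langle T,A_k\rangle$ has mean zero. Its $i$th partial derivative is $k\langle T_i,A_{k-1}\rangle$, where $T_i$ is the $i$th slice of $T$. As a Lipschitz image of a Gaussian, $X$ satisfies a Poincaré inequality with constant $C$. Induction on $k$ gives
$$\|\langle T,A_k\rangle\|_2\le C_k\|T\|_F.\tag{2}$$

The expected product of the generating functions at $t$ and $t'$ is
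$$\exp\Big(\sum_{a,b\ge1}\frac{\kappa_{a+b}(t^{\otimes a},t'^{\otimes b})}{a!\,b!}\Big).$$
Compare the terms of bidegree $(a,b)$. As a bilinear form on symmetric tensors, $\mathbb E[A_a\otimes A_b]$ equals $\kappa_{a+b}$ plus a fixed linear combination of tensor products of flattenings of lower cumulants. The form $\mathbb E[A_a\otimes A_b]$ is bounded by (2), so induction on $a+b$ finishes the proof. $\square$

### Finding every neuron approximately

**Proposition 8.** *For each constant $\eta_0>0$, one can compute in polynomial time a list that, with probability $1-o(1)$, contains a vector within $\eta_0$ of every neuron $w$ of layer $l$.*

*Proof.* We use constants $r_0$, $\eta$ and $t$, chosen below. For $v$ in the space of $U$, define the matrix
$$\mathcal A(v)_{i,(r,I)}=\kappa_r(e_i,v,e_I),\qquad 3\le r\le r_0.$$
The row index $i$ is a coordinate of $U$. The multi-index $I$ has length $r-2$ and contains at most one output coordinate. These entries are determined by moments that are at most linear in $y$, so the label noise does not bias them.

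*Step 1: a subspace of bounded dimension.* Write $w=(w_0,w')$. Lemma 7 gives $\|\mathcal A(w')\|_F\le C_{r_0}$.

The matrix Gaussian series inequality [19] states that, for $d_1\times d_2$ matrices $\mathcal A_i$ and independent standard normals $\gamma_i$,
$$\Pr\Big(\Big\|\sum_i\gamma_i\mathcal A_i\Big\|\ge s\Big)\le(d_1+d_2)e^{-s^2/2\nu},\qquad \nu=\max\Big\{\Big\|\sum_i\mathcal A_i\mathcal A_i^T\Big\|,\Big\|\sum_i\mathcal A_i^T\mathcal A_i\Big\|\Big\}.$$
For $\mathcal A_i=\mathcal A(e_i)$, both norms are bounded by Lemma 7. Hence the set
$$\Omega=\{\gamma:\|\mathcal A(\gamma)\|\le C_{r_0}\sqrt{\log n}\}$$
has Gaussian measure at least $1/2$. By Cauchy–Schwarz, its translate by $t\sqrt{\log n}\,w'$ has measure at least $\frac14n^{-t^2|w'|^2}$. Polynomially many Gaussian draws therefore hit this translate for every neuron, with probability $1-o(1)$.

For such a draw $\gamma$, and $t=4C_{r_0}/\eta$,
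$$\big\|\mathcal A(\gamma)/(t\sqrt{\log n})-\mathcal A(w')\big\|\le\eta/4.$$
Let $\mathcal U$ be spanned by the left singular vectors of the first matrix with singular value above $\eta/2$. The Frobenius bound gives $\dim\mathcal U\le 16C_{r_0}^2/\eta^2$, and
$$|\mathcal A(w')^Te|\le\eta\quad\text{for every unit }e\perp\mathcal U.\tag{3}$$
We discard draws that give a larger dimension.

*Step 2: the neuron lies near this subspace.* Let $a=\operatorname{dist}(w',\mathcal U)$, and assume $a>0$. Choose a unit $e\perp\mathcal U$ with $e\cdot w'=a$. Fix a small constant scale $\delta$, and put
$$V=e\cdot U,\qquad f=\theta\cdot(F-\mathbb EF),\qquad\theta=J/|J|.$$

For a polynomial $H$ in $Z=(V,f,z)$ we have the classical cumulant expansion
$$\mathbb E[VH(Z)]=\sum_\alpha\frac{\kappa(V,Z^\alpha)}{\alpha!}\,\mathbb E[\partial^\alpha H(Z)],$$
where $Z^\alpha$ lists each coordinate with multiplicity $\alpha_i$. It follows by comparing Taylor coefficients in the identity $\mathbb E[Ve^{s\cdot Z}]=\mathbb E[e^{s\cdot Z}]\sum_\alpha\kappa(V,Z^\alpha)s^\alpha/\alpha!$.

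Take $H=P(V,f)\,\pi(z)$, with $P$ at most linear in $f$. There are three kinds of terms.

- The terms with no $z$-derivative sum to $\mathbb E[(\mathcal DP)\pi]$, where $\mathcal D$ is a differential operator whose coefficients are cumulants of $(V,f)$.
- The term $\alpha=(0,0,1)$ equals $a\,\mathbb E[P\pi']$.
- Every other term has a cumulant of order at least three that contains $V$, $z$ and at most one $f$. By (3), these terms total $O_{P,\pi}(\eta)$ when $r_0>\deg H$.

Thus
$$a\,\mathbb E[P\pi']=\mathbb E[(VP-\mathcal DP)\pi]+O_{P,\pi}(\eta).$$
Apply this three times, starting from $P=f$. We obtain
$$a^3\,\mathbb E[f\pi'''(z)]=\mathbb E[P_3\,\pi(z)]+O_\pi(\eta),\qquad\|P_3\|_2\le C,\tag{4}$$
where $C$ does not depend on $\pi$ or $\delta$.

Fix a smooth even $\psi_0$ supported in $[-1,1]$, with $|\psi_0|\le1$ and $\psi_0(0)=1$. Let $\Psi(s)=\int_{-\infty}^s\psi_0(s'/\delta)\,ds'$. Then $|\Psi|\le2\delta$, whereas Lemma 6 and (1) give $\mathbb E[f\Psi'''(z)]\ge c$.

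Bernstein's weighted approximation theorem says that a bounded continuous function can be approximated by polynomials in the norm $\sup_s e^{-|s|}|\cdot|$. Approximate $\Psi'''$ and integrate three times. This gives a polynomial $\pi$, depending only on $\delta$, with
$$|\pi-\Psi|\le\delta e^{|s|},\qquad|\pi'''-\Psi'''|\le\delta e^{|s|}.$$
Take $r_0=\deg\pi+5$. For small $\delta$, equation (4) yields $ca^3\le C\delta+O_\pi(\eta)$. Choose first $\delta$ and then $\eta$ so that $a\le\eta_0/2$.

For each retained $\mathcal U$, list an $(\eta_0/2)$-net of the ball of radius $C$ in $\mathbb R\oplus\mathcal U$. Each net has bounded size. $\square$

## Refinement phase

**Proposition 9.** *For $\exp(-n^{1/10})\le\eta_1<1$, one can compute in time $(n/\eta_1)^C$ a list that, with probability $1-o(1)$, contains a vector within $\eta_1$ of every neuron of layer $l$.*

*Proof.* Let $\delta$ be below a small constant. Suppose that $v=w+\Delta$ with $|\Delta|\le\eta:=\delta^{9/8}$. We construct boundedly many successors of $v$, one of which is within $\eta/5$ of $w$.

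Put $\psi_1(s)=s\psi_0(s)$, and compute
$$\hat J=M_{\psi_0}(v;1),\qquad\hat\mu=|\hat J|,\qquad\theta=\hat J/\hat\mu,$$
$$\hat\varrho=\theta\cdot M_{\psi_0}(v;\bar U\bar U^T),\qquad\hat r=\delta\,\theta\cdot M_{\psi_1}(v;\bar U).$$
Let $\mu=\theta\cdot J$ and $\varrho=\mathbb E[\phi_\delta(z)(\theta\cdot B)\bar U\bar U^T]$. Lemma 6 and (1) give $\hat\mu\ge c$ and
$$|\hat\mu-\mu|+\|\hat\varrho-\varrho\|\le C\delta^{1/4},\qquad|\hat r-\varrho\Delta|\le C\eta\delta^{1/8}.\tag{5}$$

For symmetric $T$, inequality (2) gives $\|\langle T,\bar U\bar U^T-I\rangle\|_2\le C\|T\|_F$. Lemma 3(a), with the space $\mathcal H$ used in Lemma 6, then gives $|\langle T,\varrho-\mu I\rangle|\le C\|T\|_F$. Hence $\|\varrho-\mu I\|_F\le C$.

It follows that the eigenvectors of $\hat\varrho-\hat\mu I$ with eigenvalue of magnitude at least $\hat\mu/20$ span a space $\mathcal V$ of bounded dimension. Let $\Pi$ project onto $\mathcal V^\perp$. By (5),
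$$|\Pi(\Delta-\hat r/\hat\mu)|\le\eta/20+C\eta\delta^{1/8}\le\eta/10.$$
The successors are $v-\Pi\hat r/\hat\mu-v_1$, where $v_1$ ranges over an $(\eta/10)$-net of the ball of radius $\eta$ in $\mathcal V$. One of them is within $\eta/5\le(\delta/2)^{9/8}$ of $w$.

Start from Proposition 8 and halve $\delta$ at each step. Discard any candidate that violates $c\le|v|\le C$, $\hat\mu\ge c$ or the dimension bound. The branching is bounded, and there are $O(1+\log(1/\eta_1))$ steps. $\square$

## Screening phase

False candidates may have strong kinks. For example, adding $h_i^{l-1}$ to a true preactivation leaves it unchanged wherever neuron $i$ is inactive. We therefore test each candidate on both sides of every neuron in the two preceding layers.

In this section $\delta\le n^{-C'}$ for a sufficiently large constant $C'$, and $\delta^2$ is also a scale. A quantity is *small* if it is at most $n^C\delta^c$, with constants independent of $\delta$ and $C'$. A set of inputs is *heavy* if its probability is at least $\delta^2$. The next lemma is proved in SI 4.

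**Lemma 10.** *There is a constant $\alpha\in(0,1/4]$ for which the following holds.*

*(a) Every entry of every $W_p$ has magnitude at least $n^{-4}$, and $\|W_p^{-1}\|\le n^2$ for $p\le L$. Outside a negligible set of inputs, every hidden preactivation has gradient of norm at least $n^{-C}$.*

*(b) If $p\le L$ and $e$ has at most $\alpha n$ nonzero entries, then $W_p^Te$ has norm at least $n^{-C}|e|$ on every set of at least $n/2$ coordinates.*

*(c) Let $1\le p\le L$, and let $e,v_0,\dots,v_{p-1}$ have norm at most $n^C$. Suppose that the gradient of $e\cdot h^p+\sum_{k<p}v_k\cdot h^k$ is small on a heavy set $S$. Then:*

1. *All but $\alpha n$ entries of $e$ are small.*
2. *If all $v_k$ vanish, then $e_i$ is small for every neuron $i$ of layer $p$ that is active throughout $S$.*
3. *If $v_k=0$ for $k<p-1$, then for some $x\in S$ the vector $W_p^TD_p(x)e+v_{p-1}$ is small on at least $0.9n$ coordinates.*

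### The test

A *side* is a choice of a sign and of a hidden neuron $i$ in layer $l-1$ or $l-2$. Let $\Lambda(t)=\min(1,\max(0,t))$, and let $C_1$ bound the Lipschitz constants of all normalized preactivations. For a candidate $s=v\cdot\bar U$ and a side, define
$$\omega=\Lambda\Big(2-\frac{|s|}{\delta}\Big)\,\Lambda\Big(\frac{\pm\tilde z_i}{\delta}\Big)\,\Lambda\Big(\frac{\min_\nu|\tilde z_\nu|}{C_1\delta}-1\Big).$$
The minimum is over the hidden neurons below layer $l$. For $l=1$ there is a single test, which uses only the first factor. Put
$$T=\mathbb E\Big[\omega(x)\sum_{k=1}^n\big(F(x+\delta e_k)-2F(x)+F(x-\delta e_k)\big)\Big].$$
No chosen inputs are needed, because
$$\mathbb E[\omega(x)F(x+t)]=\mathbb E\big[y\,\omega(x-t)\,e^{t\cdot x-|t|^2/2}\big].$$

**Proposition 11.** *Let $c\le|v|\le C$. If $v$ is within $\delta^2$ of a neuron of layer $l$, then $|T|\ge2\delta^{9/4}$ for every side. Conversely, if $|T|\ge\frac12\delta^{9/4}$ for every side, then $v-\lambda w$ is small for some neuron $w$ of layer $l$ and some $\lambda$ with $c\le|\lambda|\le C$.*

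*Proof. True candidates pass.* Outside a negligible set, $|s-z|\le\delta/2$. Let $Y$ indicate that some other hidden preactivation in the silenced network has magnitude at most $C_2\delta$, where $C_2$ is large.

By Lemma 2, each preactivation has bounded density over its own noise row, outside a negligible set of inputs. Markov's inequality and a union bound therefore give $\mathbb EY\le n^7\delta$ for all neurons and scales, with probability $1-o(1)$. Since $Y$ does not depend on $g$, Lemma 3(a) gives
$$\mathbb P(|z|\le\delta',\,Y=1)\le n^C\delta'\delta^{1/2}\quad\text{for every scale }\delta'.\tag{6}$$

Suppose that $|z|\le3\delta$ and $Y=0$. Then no other neuron changes sign within distance $\delta$ of $x$, so the sum of second differences equals
$$B(x)\sum_k\big(\delta|\partial_kz|-|z|\big)_+ .$$
By Lemma 5, its inner product with $\xi$ is nonnegative outside a negligible set.

By Lemma 10(a), we can choose a scale $\delta'\in[n^{-C}\delta,\delta/2]$ with $2\delta'\le\delta\max_k|\partial_kz|$ outside a negligible set. Consider the event that $|z|\le\delta'$, that $Y=0$, and that $|z_i|\ge1$ with the sign required by the side. Lemma 3(b,c) and (6) show that it has probability at least $c\delta'$. Outside a negligible set, $\omega=1$ on this event and the inner product with $\xi$ is at least $c\delta'$.

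The sum of second differences always has norm at most $Cn\delta$. Applying (6) at scale $4\delta$, we conclude that
$$\xi\cdot T\ge c\delta'^2-n^C\delta^{5/2}.$$
This gives $|T|\ge2\delta^{9/4}$ when $C'$ is large.

*Passing candidates are true.* Fix a side. On the support of $\omega$, the second differences vanish unless some hidden neuron $\nu$ in layer $l$ or above has $|z_\nu|\le C\delta$. So for some such $\nu$, the set
$$\{\omega>0,\ |z_\nu|\le C\delta\}$$
has probability at least $n^{-C}\delta^{5/4}$.

Consider the part of this set where some $2\times2$ minor of $(\nabla s,\nabla z_\nu)$ exceeds $\delta^{1/2}$ in magnitude. Fix all input coordinates except the two in that minor. The network cuts the resulting plane into at most $n^C$ polygons, on each of which it is affine. On a polygon where the minor is large, the conditions $|s|,|z_\nu|\le C\delta$ define a region of area $O(\delta^{3/2})$. So this part has probability at most $n^C\delta^{3/2}$.

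On the remaining part, Lemma 10(a) shows that $\nabla s-\lambda(x)\nabla z_\nu$ is small for some $|\lambda(x)|\le n^C$. Round $\lambda(x)$ to a multiple of $\delta^{1/2}$ and apply the pigeonhole principle. We obtain a constant $\lambda$ and a heavy set, contained in the given side, on which both $s-\lambda z_\nu$ and its gradient are small.

If $\nu$ lies above layer $l$, then Lemma 10(c1) says that most entries of $\lambda$ times its weight row are small. By Lemma 10(a), $\lambda$ is small. We may then replace $\lambda$ by $0$ and $\nu$ by any neuron of layer $l$. Thus each side supplies a pair $(j,\lambda)$ with $j$ in layer $l$.

For $l=1$, the gradient of $s-\lambda z_j$ is its coefficient vector, which is therefore small. For $l\ge2$, write
$$s-\lambda z_j=e\cdot h^{l-1}+v'\cdot h^{l-2}+\text{const}.$$
By Lemma 10(c1), all but $\alpha n$ entries of $e$ are small. If another side supplies $(j',\lambda')$, then $W_l^T(\lambda e_j-\lambda'e_{j'})$ is small on at least $n/2$ coordinates. By Lemma 10(b), $\lambda e_j-\lambda'e_{j'}$ is small. Hence one pair $(j,\lambda)$ makes the gradient small on the heavy sets of all sides.

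Now take the two sides of a neuron $i$ in layer $l-1$. Lemma 10(c3) gives inputs $x,x'$, at exactly one of which $i$ is active, such that
$$W_{l-1}^T\big(D_{l-1}(x)-D_{l-1}(x')\big)e$$
is small on $0.8n$ coordinates. Since $e$ is $\alpha n$-sparse up to a small error, Lemma 10(b) shows that $e_i$ is small. This holds for every $i$.

The gradient of $v'\cdot h^{l-2}$ is therefore small on all the heavy sets. It follows that $v'$ is small. This is immediate for $l=2$, and for $l>2$ it follows from Lemma 10(c2) and the sides in layer $l-2$.

In every case, the constant term is small because $s-\lambda z_j$ is small at some input of norm at most $n$. So $v-\lambda w$ is small, and the bounds on $|v|$ and $|w|$ give those on $\lambda$. $\square$

## Solving the network

### Orienting the neurons

Apply Proposition 9 with $\eta_1=\delta^2$. Keep the candidates with $c\le|v|\le C$ and with $|T|\ge\delta^{9/4}$ on all sides. By Lemma 10(b), the normalized weight vectors of distinct neurons are at least $n^{-C}$ apart, even up to sign. Clustering the surviving candidates therefore gives one $\tilde z$ for each neuron of layer $l$, with small error.

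For $l=L+1$, the output is exactly affine in $U$, and we use linear regression instead.

For $l\ge2$, we can now determine the signs in layer $l-1$. We know a matrix $\tilde W$ with $\tilde z^{l-1}=\tilde Wh^{l-2}+\text{const}$. Let $\varsigma$ be the vector of unknown signs. In the normalized units,
$$h_i^{l-1}=\tfrac12\big(|\tilde z_i|+\varsigma_i\tilde z_i\big).$$
Take any neuron of layer $l$, or any output coordinate if $l=L+1$. Let $v$ be its coefficients on $|\tilde z^{l-1}|$ and $v'$ its coefficients on $h^{l-2}$. These are unique by Lemma 4, and they satisfy
$$v'=\tilde W^T\operatorname{diag}(v)\,\varsigma .$$
By Lemma 10(a), this linear system has an inverse of norm at most $n^C$. Solving and rounding gives $\varsigma$ exactly. We then know $h^{l-1}$ and can express the rows of layer $l$ in terms of it. This is the information needed to start on layer $l+1$.

### Time complexity

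*Proof of Theorem 1.* To recover layer $l$ to accuracy $\varepsilon_l$, run the procedure above with screening scale about $(\varepsilon_l/n)^C$. It computes polynomially many expectations in $n/\varepsilon_l$.

Every threshold in the argument has slack. It therefore suffices to know each expectation, and to perform the linear algebra, to accuracy $(\varepsilon_l/n)^C$ for a larger $C$. Whitening is stable by Lemma 4.

Each integrand is at most linear in $y$ and has variance at most $(n/\varepsilon_l)^C$. We estimate each one from fresh examples. Chebyshev's inequality and a union bound show that $(n/\varepsilon_l)^C$ examples suffice, with failure probability $o(1)$.

Each integrand is also locally Lipschitz in the known features, with a Lipschitz constant whose moments are polynomially bounded. So it suffices to know the lower layers to accuracy $\varepsilon_{l-1}=(\varepsilon_l/n)^C$.

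Start this recursion at $\varepsilon_{L+1}=\varepsilon/n^C$. Since $L$ is fixed, every $1/\varepsilon_l$ is polynomial in $n/\varepsilon$. For $\varepsilon\ge\exp(-n^{1/20})$ and large $n$, all scales used are at least $\exp(-n^{1/10})$. The total failure probability is at most $0.005+o(1)$. $\square$

## Discussion

Theorem 1 shows that the layerwise plan of [1] can be carried through every layer of a deep network. The unperturbed matrices may be sparse, low-rank, highly correlated or previously trained, provided they obey the norm bound. Taking $\bar W_l=0$ gives random networks with centered layers.

The theorem recovers the perturbed weights, not the matrices $\bar W_l$. Some perturbation is needed. The hard networks of [10, 11] can be rescaled and padded to meet our bounds, at a polynomial cost in accuracy. Under the assumptions of those papers, they rule out a polynomial-time learner at $\rho=0$.

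The result has real restrictions. The exponent is large and grows with the depth and with $1/\rho$. The inputs are Gaussian. The wide output is what gives each kink a constant size in (1) while the output remains $C$-Lipschitz. We have not proved the theorem for a single output, for softmax labels, or for $\rho$ that decreases polynomially with $n$.

---

# Supplemental Information

We expose the matrices $G_l$ from the lowest layer upward, always conditioning on lower layers that satisfy the statements already proved. Suppose an event has negligible probability jointly over the perturbation and the inputs. Markov's inequality then makes its input probability negligible for all but a negligible set of perturbations. We use this without further comment.

## SI 1. Size of the features

*Proof of Lemma 1.* The bounds $\|G_l\|\le3\sqrt n$ fail with probability $e^{-\Omega(n)}$. Let $\Theta=\prod_k\max(1,\|W_k\|)$.

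For any scalar function $\varphi$ of $x$, the Gaussian Poincaré inequality and Cauchy–Schwarz give
$$|\mathbb E[\varphi\,u^{k-1}]|\le\|\varphi\|_2\big(\Theta+|\mathbb Eu^{k-1}|\big).$$
Also,
$$\frac{\partial h^l}{\partial(G_k)_{ab}}=\frac\rho{\sqrt n}\,\frac{\partial h^l}{\partial z_a^k}\,u_b^{k-1},\qquad\Big\|\frac{\partial h^l}{\partial z^k}\Big\|_F^2\le n\Theta^2.$$
Apply the Poincaré inequality in $G$ to the vector $\mathbb Eh^l$, whose mean is $m_l$. This gives
$$\mathbb E_G|\mathbb Eu^l|^2\le\rho^2\sum_{k\le l}\mathbb E_G\Big[\Theta^2\big(\Theta+|\mathbb Eu^{k-1}|\big)^2\Big].$$
We have $\Theta\le C$ outside an exponentially unlikely event, and all the variables have polynomially bounded moments. Induction from $\mathbb Eu^0=0$ bounds the left side by a constant. Markov's inequality completes the proof. $\square$

On the event of Lemma 1, each coordinate of $\mathbb Eh^l$ is at most $C$, and so is each coordinate of $m_l$. Silencing a neuron changes each later layer by at most $C|z|$ in norm. The features of a silenced network are thus also $C$-Lipschitz, with $|\mathbb Eu^l|\le C$.

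*Proof of Lemma 2.* The upper bound on $|u^l|$ follows from the Lipschitz and mean bounds.

For the lower bounds, fix $x$ and the lower layers, and assume the claim for $u=u^{l-1}(x)$. Then
$$z_j^l=\bar z_j+s\zeta_j,\qquad s=\rho|u|/\sqrt n\in[c,C],\qquad|\bar z|^2\le Cn,$$
with independent standard normals $\zeta_j$. At least half of the neurons have $|\bar z_j|\le C$. Each of these has $z_j^l\ge (m_l)_j+1$ with probability at least $c$. Chernoff's inequality gives both the number of active neurons and the lower bound on $|u^l|$.

Finally, given $x'$, the product $u^l(x)\cdot u^l(x')$ has subgaussian norm at most $C|u^l(x')|$. This gives the bound on the cosine. $\square$

## SI 2. Hermite expansion in one row

Fix a neuron in layer $l$, and condition on everything except its row $g$. Write
$$z=\bar z(x)+s(x)\zeta(x),\qquad\zeta=g\cdot u^{l-1}/|u^{l-1}|.$$
The set $\mathcal X=\{x:c\le s(x)\le C\}$ has negligible complement. Let $H_r$ be the orthonormal Hermite polynomials and $\mathcal N$ the standard normal density.

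Consider a function
$$\Psi=\sum_rc_r(x)H_r(\zeta(x))$$
supported on $\mathcal X$. Suppose that $|c_r|\le A(r+1)^A$ and $\sum_rc_r^2\le\exp(An^{1/10})$ for a constant $A$. Let $\Psi_{\ge q}$ be the part with $r\ge q$, and let $\tau(x,x')$ be the cosine in Lemma 2.

For any $\varphi$ independent of $g$, and any fixed $q$,
$$\mathbb E_g\big(\mathbb E[\varphi\Psi_{\ge q}]\big)^2=\mathbb E_{x,x'}\Big[\varphi(x)\varphi(x')\sum_{r\ge q}c_r(x)c_r(x')\tau^r\Big]\le C_qn^{-q/4}\|\varphi\|_2^2.\tag{7}$$
Indeed, the inner sum is $O(n^{-q/4})$ outside a negligible set, and is always at most $\exp(An^{1/10})$. Cauchy–Schwarz gives (7).

It follows that
$$|\mathbb E\Psi-\mathbb Ec_0|\le2n^{-1/10}\quad\text{with probability }1-O(n^{-5}).\tag{8}$$
For the levels $r\ge24$, use (7) and Chebyshev's inequality. The levels $1\le r<24$ contribute a polynomial in $g$ of bounded degree, with mean zero and variance $O(n^{-1/4})$. Gaussian hypercontractivity bounds each of its fixed $L^p$ norms by $O(n^{-1/8})$, and Markov's inequality applies.

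*Proof of Lemma 3.* The Hermite coefficients of $1_{\mathcal X}\chi_\delta(z)$ are, on $\mathcal X$,
$$c_r=\frac1s\int\chi_\delta(t)\,(H_r\mathcal N)\Big(\frac{t-\bar z}{s}\Big)\,dt.$$
Cramér's inequality $|H_r(t)|\le e^{t^2/4}$ gives $|H_r\mathcal N|\le1$. Also $(H_r\mathcal N)'=-\sqrt{r+1}\,H_{r+1}\mathcal N$. Taylor's theorem and the $k$ vanishing moments therefore give
$$|c_r|\le C\delta^k(r+1)^{k/2}.$$
Moreover $\sum_rc_r^2\le C/\delta$, so (7) applies after division by $\delta^k$.

Take a fixed $q\ge4(A+5)$, and sum (7) over an orthonormal basis of $\mathcal H$. With probability $1-O(n^{-5})$, the levels $r\ge q$ have a projection onto $\mathcal H$ of norm at most $\delta^k$.

The levels $r<q$ have $L^2$ norm $O(\delta^k)$ whenever $|g|\le3\sqrt n$. This is because $|\zeta|\le C|g\cdot u^{l-1}|/\sqrt n$ on $\mathcal X$, and the right side is subgaussian in $x$. The complement of $\mathcal X$ contributes less than $\delta^k$. This proves (a).

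For (b) and (c), apply (8) to $1_{\mathcal X}Y\phi_\delta(z)$ and to $1_{\mathcal X}1_{\pm z\ge1}$. Where $|\bar z|\le C$, their zeroth coefficients are at least $cY$ and $c$ respectively. Since $\bar z$ is subgaussian, this region omits probability less than $1/(2A)$ for large $C$. $\square$

*Proof of Lemma 4.* For $r\ge2$, the $r$th Hermite coefficient of $\sigma(z)$ is
$$c_r=\frac{s\,(H_{r-2}\mathcal N)(-\bar z/s)}{\sqrt{r(r-1)}}.$$
For neuron $j$ of layer $l$, let
$$\Gamma_j=1_{\mathcal X}\big(c_{48}H_{48}(\zeta)+c_{49}H_{49}(\zeta)\big).$$
Then $\|\Gamma_j\|_2\le C$. Consecutive Hermite polynomials have no common zero, so $\mathbb E[1_{\mathcal X}(c_{48}^2+c_{49}^2)]\ge c$.

For each $x$, the product $h_j^l\Gamma_j$ has bounded second moment over $g$, since the $c_r$ decay rapidly in $\bar z$. So (8) applies and gives $\mathbb E[h_j^l\Gamma_j]\ge c$.

By (7) and a union bound, $|\mathbb E[\varphi\Gamma_j]|\le Cn^{-2}$ whenever $\varphi$ is $1$, a coordinate of $h^{l-1}$, or one of $h_k^l,\Gamma_k$ with $k\ne j$. In particular, $\Gamma=\sum_je_j\Gamma_j$ satisfies $\|\Gamma\|_2\le C|e|$.

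Let $f$ be the centered version of $e\cdot h^l+e'\cdot h^{l-1}$. Then
$$\mathbb E[f\Gamma]\ge c|e|^2-Cn^{-1}|e|\,(|e|+|e'|),$$
and hence $|e|\le C\|f\|_2+Cn^{-1}|e'|$. By induction, starting from $\operatorname{Cov}(h^0)=I$, we also have $c|e'|\le\|f\|_2+C|e|$. Together these give $|e|+|e'|\le C\|f\|_2$. $\square$

## SI 3. Response of the output to a neuron

*Proof of Lemma 5.* Fix neuron $j$ in layer $l$, and work in its silenced network. Set $D_{L+1}=I$ and define
$$B_l=\xi_l=e_j,\qquad B_k=D_kW_kB_{k-1},\qquad\xi_k=G_k\xi_{k-1}/\sqrt n\qquad(l<k\le L+1).$$
All these vectors have norm at most $C$. We have $B=B_{L+1}$, and we take $\xi=\xi_{L+1}$, which does not depend on $x$.

*The lower bound.* Fix $x$, and let $\hat u_k$ be the unit vector along $u^k(x)$. We show by induction that, outside a negligible event,
$$\xi_k\cdot B_k\ge c\quad(k\le L+1),\qquad\xi_k\cdot\hat u_k=O(n^{-1/4})\quad(k\le L).$$
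Both hold at $k=l$, because $(m_l)_j$ is bounded.

Write $G_k=(G_k\hat u_{k-1})\hat u_{k-1}^T+G^\perp$. The matrix $G^\perp$ is independent of $z^k(x)$, and
$$\xi_k=G^\perp\xi_{k-1}/\sqrt n+O(n^{-1/4}).$$
Condition on the lower layers and on $G_k\hat u_{k-1}$. The first term on the right is then an isotropic Gaussian vector. Its inner product with any fixed bounded vector is $O(n^{-1/4})$ outside a negligible event.

This applies to $\hat u_k$, and to the part of $B_k$ that does not involve $G^\perp$. By Bernstein's inequality, the remaining part of $\xi_k\cdot B_k$ is
$$\frac\rho n(G^\perp\xi_{k-1})^TD_k(G^\perp B_{k-1})=\rho\,\frac{\operatorname{Tr}D_k}{n}\,\xi_{k-1}\cdot B_{k-1}+O(n^{-1/4}).$$
Since $\operatorname{Tr}D_k\ge cn$, the induction closes.

*The remainder.* The bound $R\le C\delta$ follows from the Lipschitz bounds. Put $t_k=W_kB_{k-1}$. Linearizing a ReLU causes an error only when it changes sign. Propagating these errors through the layers gives
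$$R^2\le C\delta^2\sum_{l<k\le L}\ \sum_at_{k,a}^2\,1\{|z_a^k|\le\delta|t_{k,a}|\}.$$

Fix $k$ and condition on the lower layers. Put
$$p_a(x)=|(\bar W_kB_{k-1})_a|+n^{-2/5}.$$
Then $\sum_ap_a^3\le C$ and $\sum_ap_a^2\le n$. Outside a negligible event, $|t_{k,a}|\le p_a$ for all $a$. It therefore suffices to bound
$$Z=\mathbb E\sum_ap_a^2\,1\{|z_a^k|\le\delta p_a\}.$$

Let $M=\lceil\log n\rceil$, and write $Z^M$ as an expectation over independent inputs $x_1,\dots,x_M$. Outside a negligible set of such tuples, Lemma 2 shows that the vectors $u^{k-1}(x_i)/\sqrt n$ have Gram matrix at least $cI$. For any $a_1,\dots,a_M$, the Gaussian vector $(z_{a_i}^k(x_i))_i$ then has covariance at least $cI$, and hence density at most $C^M$. Consequently
$$\mathbb E_{G_k}Z^M\le(C\delta)^M+n^Me^{-cn^{1/5}}\le(C\delta)^M.$$
Markov's inequality gives $Z\le C\delta$ with probability $1-n^{-5}$, after enlarging $C$. A union bound over neurons and scales finishes the proof. $\square$

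## SI 4. General position

*Proof of Lemma 10.* The lower bound on the entries follows from the Gaussian density bound and a union bound. For the inverses we use [20]: if a fixed $n\times n$ matrix receives independent $N(0,s^2)$ perturbations, its inverse has norm at least $t$ with probability at most $2.35\sqrt n/(ts)$.

Call a sequence $D=(D_1,\dots,D_L)$ of diagonal $0/1$ matrices *admissible* if each has trace at least $cn$, as in Lemma 2. Define
$$\mathcal J_0=I,\qquad\mathcal J_p=D_pW_p\mathcal J_{p-1}.$$
There are at most $2^{nL}$ sequences. For almost every input, the matrices $\mathcal J_p$ of its activation pattern are the Jacobians of the $h^p$.

*Step 1: sparse vectors.* We show that, for some $\alpha\in(0,1/4]$,
$$|A^TW_p^Te|\ge n^{-C}|e|\quad\text{for all }\alpha n\text{-sparse }e,\tag{9}$$
whenever $A$ is $\mathcal J_{p-1}$ for an admissible sequence, or a coordinate projection of rank at least $n/2$.

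Suppose inductively that each such $A$ has at least $\alpha_{p-1}n$ singular values above $n^{-C}$. It is independent of $G_p$. For a fixed unit $e$, the Gaussian density bound gives
$$\Pr\big(|A^TW_p^Te|\le C\tau\big)\le(n^C\tau)^{\alpha_{p-1}n}.$$
Take $\alpha_p=\min(\alpha_{p-1}/2,c)$. The $\alpha_pn$-sparse unit vectors have a $\tau$-net of size at most $2^n(3/\tau)^{\alpha_pn}$. For a sufficiently small inverse-polynomial $\tau$, a union bound over the net and over $A$ proves (9) in layer $p$.

Applied to vectors supported on active neurons, (9) shows that $\mathcal J_p$ has $\lfloor\alpha_pn\rfloor$ singular values above $n^{-C}$. This closes the induction, after slightly decreasing $\alpha_p$. Let $\alpha$ be the smallest $\alpha_p$. We have proved (b). Taking $e$ to be a coordinate vector proves the gradient bound in (a).

*Step 2: vanishing gradients force low rank.* Let $r=\lceil4(L+1)/\alpha\rceil$. We claim the following for all dyadic $\tau\le n^{-C}$, all admissible $D^1,\dots,D^r$, and all $e,v_0,\dots,v_{p-1}$ of norm at most one. If
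$$\Big|\mathcal J_p(D^t)^Te+\sum_{k<p}\mathcal J_k(D^t)^Tv_k\Big|\le\tau^3\qquad(t=1,\dots,r),\tag{10}$$
then the $0/1$ matrix $\big((D_p^t)_{ii}\big)_{t,i}$, restricted to the columns with $|e_i|\ge\tau$, has rank less than $r$.

Fix the patterns and the vectors, and suppose that the rank is $r$, even on the larger set of columns with $|e_i|\ge\tau/2$. An invertible $r\times r$ matrix of zeros and ones has least singular value at least $c_r$. So the Gaussian vectors $G_p^TD_p^te$, for $t\le r$, have joint covariance at least $c\tau^2I$.

Each $\mathcal J_{p-1}(D^t)$ has at least $\alpha n$ singular values above $n^{-C}$. Hence (10), even with right side $C\tau^3$, holds with probability at most
$$(n^C\tau^2)^{\alpha nr}\le\tau^{4(L+1)n}.$$
There are at most $2^{nLr}$ choices of patterns. The vectors have a $\tau^3$-net of size at most $(3/\tau^3)^{(L+1)n}$. The total failure probability is at most $(C\tau)^n$, which we sum over $\tau$. This proves the claim. It extends to any number of patterns, by applying it to each $r$ of them.

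*Step 3: activation patterns are diverse.* Put $\alpha'=2^{-r}\alpha/10$. We claim that there is a constant $m$ with the following property. Outside a negligible set of tuples $x_1,\dots,x_m$, each vector in $\{0,1\}^m$ is the activation pattern of at most $\alpha'n$ neurons in any hidden layer.

Condition on the tuple and on the lower layers. Distinct neurons are then independent. By Lemma 2, the $m$ preactivations of each neuron are within total variation distance $o(1)$ of independent Gaussians with variances in $[c,C]$.

The squares of the conditional means sum to at most $Cnm$. So all but $\alpha'n/3$ neurons have at least $m/2$ means bounded by $C/\sqrt{\alpha'}$. For each of these neurons, any given pattern has probability at most
$$(1-c_{\alpha'})^{m/2}+o(1)\le\alpha'/3,$$
once $m$ is large. Chernoff's inequality proves the claim.

*Step 4: heavy sets.* A heavy set $S$ contains $2^rm$ inputs with admissible patterns, every $m$ of which satisfy Step 3. This is because $\delta^{2\cdot2^rm}$ exceeds every negligible probability. Rescale the vectors in (c) to have norm at most one, and apply Step 2 with a small $\tau$.

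Consider any $m$ of these inputs. The columns on which $e$ is not small have rank less than $r$. A subspace of dimension less than $r$ contains at most $2^r$ vectors of zeros and ones. So there are at most $2^r\alpha'n\le\alpha n$ such columns. This proves (c1).

If all $v_k$ vanish, then $\mathcal J_{p-1}^TW_p^TD_pe$ is small at each of the $m$ inputs. By (c1) and (9), $D_pe$ is small at each of them. This proves (c2). It also shows that $e$ is small on at least $0.9n$ coordinates, since at most $\alpha'n$ neurons are inactive at all $m$ inputs.

For (c3), use all $2^rm$ inputs. The restricted $0/1$ matrix has rank less than $r$, so it has at most $2^r$ distinct rows. Some $m$ inputs therefore share a row. Let $x$ be one of them, and put
$$e'=W_p^TD_p(x)e+v_{p-1}.$$
At all $m$ of these inputs, $\mathcal J_{p-1}^Te'$ is small. If $p=1$, then $e'$ is small. Otherwise, the preceding two paragraphs, applied in layer $p-1$, show that $e'$ is small on at least $0.9n$ coordinates. $\square$
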